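\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{Tm}{{\bf Theorem}}[section]
\newtheorem{La}[Tm]{{\bf Lemma}}
\newtheorem{Cy}[Tm]{{\bf Corollary}}
\newtheorem{Rk}[Tm]{{\bf Remark}}
\newtheorem{Dn}[Tm]{{\bf Definition}}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\C{\mathbb C}
\def\D{\mathbb D}
\def\T{\mathbb T}
\def\E{\mathbb E}
\def\Pb{\mathbb P}
\def\cD{\overline{\mathbb D}}
\def\sP{\mathscr P}
\def\Ht{\mathbf H_2}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\newenvironment{pf}{\noindent{\bf Proof:}}{\mbox{}\qed\medskip}

\begin{document}
\title[A Nullstellensatz and controllability]
{A Nullstellensatz in bounded degree on the infinite polydisk, and controllability in the white noise space}
\author{Claude}
\date{Autonomous unpublished manuscript}

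\begin{abstract}
We study controllability of Wick state space equations inside a fixed Hilbert space $\mathcal H_k$ of the Kondratiev scale. The coefficients belong to $\mathcal H_k$ and have finite chaos order, and they may depend on infinitely many noise variables. We show that the reachable states are dense if and only if Kalman's rank condition holds at every finitely supported point of an explicit open polydisk. The main step is a Nullstellensatz: finitely many square summable power series of bounded degree, in countably many variables, generate a dense submodule of the Hardy space if and only if they have no common zero in any of the open polydisks $\D^L$. This extends the recently settled Douglas--Paulsen conjecture to infinitely many variables. It also decides the completeness of the dilations of finitely many functions whose frequencies have a bounded number of prime factors.
\end{abstract}

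\maketitle
\tableofcontents

\section{Introduction}
In \cite{ALP}, continuing \cite{AL}, Alpay, Levanony and Pinhas developed a state space theory for linear systems whose matrices are stochastic distributions. Their guiding idea is that properties of such a system should be read off from deterministic data. Here we carry this out for controllability in a prescribed Hilbert space of signals.

Recall first the deterministic situation. For $A\in\C^{N\times N}$ and $B\in\C^{N\times q}$, the equation $x_{t+1}=Ax_t+Bu_t$ can be steered from $0$ to every state if and only if
\begin{equation}\label{kalman}
\operatorname{rank}\begin{pmatrix}B&AB&\cdots&A^{N-1}B\end{pmatrix}=N.
\end{equation}
In the white noise setting the equation becomes
\begin{equation}\label{sys}
x_{t+1}=A\lozenge x_t+B\lozenge u_t,\qquad x_0=0,
\end{equation}
where $\lozenge$ is the Wick product and all entries lie in the Kondratiev space $S_{-1}$. The Hermite transform turns $A$ and $B$ into power series $\mathbf A(z)$ and $\mathbf B(z)$ in $z=(z_1,z_2,\ldots)$, whose values at $z=0$ are the means of $A$ and $B$. If all of $S_{-1}$ is available for the inputs, the mean pair decides controllability. One implication is \cite[Proposition 6.3]{ALP}. The converse also holds, contrary to a comment made there: a maximal minor of the Kalman matrix which does not vanish at $0$ is invertible, by \cite[Theorem 3.3]{ALP}.

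Now $S_{-1}$ is an increasing union of Hilbert spaces $\mathcal H_k$, and inverting a minor may raise the index $k$ by an arbitrary amount. The last section of \cite{ALP} considers signals in one fixed $\mathcal H_k$. There the mean no longer suffices. Indeed, evaluation of the Hermite transform is continuous on $\mathcal H_k$ at every point of
\begin{equation}\label{Omega}
\Omega_k=\{z\text{ finitely supported}:\ |z_j|<(2j)^{-k/2}\text{ for all }j\}.
\end{equation}
So the reachable states cannot be dense if $(\mathbf A(z),\mathbf B(z))$ violates \eqref{kalman} at some $z\in\Omega_k$.

We prove that nothing else can go wrong. {\it If the entries of $A$ and $B$ belong to $\mathcal H_k$ and have finite chaos order, then \eqref{sys} is approximately controllable in $\mathcal H_k$ if and only if $(\mathbf A(z),\mathbf B(z))$ is controllable for every $z\in\Omega_k$.} See Theorem \ref{tm:control}. The hypothesis covers, for every $k\ge0$, all matrices whose entries are constants plus Wiener integrals. When the rank test fails, we determine which states of finite chaos order can still be approximated.

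The result rests on a theorem in function theory. Let $\Ht$ be the Hardy space of power series in countably many variables with square summable coefficients. {\it Finitely many elements of $\Ht$ of bounded degree generate a dense submodule if and only if they have no common zero in any $\D^L$.} In fact the submodule then contains the functions $e^{-\eps G}$, $\eps>0$, for one function $G$ of {\it finitely many} variables with $\re G\ge0$. See Theorems \ref{tm:null} and \ref{tm:module}.

For one polynomial in finitely many variables this density theorem is due to Neuwirth, Ginsberg and Newman \cite{NGN}. For several such polynomials it is the topological Nullstellensatz, to which Gelca \cite{Gelca} reduced a conjecture of Douglas and Paulsen on closed ideals \cite{DP}. Gelca proved it in two variables; see \cite{MS} for related results. It has recently been proved in every finite dimension in \cite{THN}, which also treats the ball and generators holomorphic across the boundary. In infinitely many variables, cyclicity in $\Ht$ is the dilation problem of Wintner and Beurling; see \cite{HLS,Nik,Nik2}. Submodules generated by polynomials with finitely many terms are studied in \cite{DGH}. To our knowledge, the theorem is new as soon as there are several nonlinear generators depending on infinitely many variables. Density does not pass formally from the truncations to the limit, as Remark \ref{rk:sharp} shows.

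The proof has three parts. We first write the generators as polynomials in finitely many coordinates $x$ and finitely many series $g$ whose joint law on the torus, given $x$, has a smooth density. A smooth density is flat at the edge of its support. This disposes of all boundary zeros except those lying over a ``thin'' set of values of $x$. Next we construct $G$ so that $e^{-\eps G}$ is flat on that set. Finally we divide, with bounds independent of the number of variables.

The first part adapts the regularization of polynomials by rank \cite{GT,AH,ESS}. Lemma \ref{la:dich} uses the minimal degree argument of Bik, Draisma and Eggermont \cite{BDE}, applied to disjoint sets of variables as in \cite{Karam}. The link between high rank and regularity of the law is known for Gaussian polynomials \cite{Kane,HMP}, and the word ``diffuse'' is borrowed from \cite{Kane}. The second part is a quantitative, semialgebraic version of the classical theory of interpolation manifolds in the torus; see \cite{SS}. The third uses H\"ormander's Koszul complex \cite{Hor}. We do not use \cite{THN}, and we claim no novelty for the density theorem in finitely many variables.

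\begin{Rk}
Finite chaos order cannot simply be dropped; see Remark \ref{rk:sharp}. We do not decide whether it can be replaced by the assumption that the entries lie in $\mathcal H_l$ with $k>l+1$.
\end{Rk}

Seven sections follow. Section \ref{s2} recalls the white noise setting. The ring of series of bounded degree is studied in Section \ref{s3}, and the laws of its generators in Section \ref{s4}. Thin sets are the topic of Section \ref{s5}, and division that of Section \ref{s6}. The Nullstellensatz is proved in Section \ref{s7} and applied to \eqref{sys} in Section \ref{s8}.

\section{The white noise space and the Hardy space}\label{s2}
We refer to \cite{HOUZ} for background. Let $\ell$ be the set of finitely supported sequences of nonnegative integers. The white noise space has an orthogonal basis $(H_\alpha)_{\alpha\in\ell}$ with $\E H_\alpha^2=\alpha!$. The Wick product and the Hermite transform are given by
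\[
H_\alpha\lozenge H_\beta=H_{\alpha+\beta},\qquad \mathbf I(H_\alpha)=z^\alpha .
\]
For real $k\ge0$, the space $\mathcal H_k$ consists of the series $\sum f_\alpha H_\alpha$, $f_\alpha\in\C$, for which the squared norm
\[
\sum_{\alpha\in\ell}|f_\alpha|^2\prod_j(2j)^{-k\alpha_j}
\]
is finite, and $S_{-1}=\bigcup_k\mathcal H_k$. A series has {\it finite chaos order} if $f_\alpha=0$ whenever $|\alpha|=\sum\alpha_j$ is large enough.

Let $\Ht$ be the space of power series $f=\sum f_\alpha z^\alpha$ with $\|f\|^2=\sum|f_\alpha|^2<\infty$, and let $\sP$ be the subspace of series of bounded degree. The Hermite transform, followed by the substitution
\begin{equation}\label{scale}
z_j\mapsto(2j)^{-k/2}z_j,
\end{equation}
is a unitary map from $\mathcal H_k$ onto $\Ht$. It turns Wick products into products, and maps the elements of finite chaos order onto $\sP$.

We write $\C[z]\subset\sP$ for the polynomials with finitely many terms. For $z\in\C^L$ we put $f(z)=f(z_1,\ldots,z_L,0,0,\ldots)$. For $m=0,1,\ldots$ let $\mathscr D_m\subset\Ht$ be the Hilbert space with norm
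\[
\|f\|_{(m)}^2=\sum_\alpha(1+\#\supp\alpha)^m|f_\alpha|^2 .
\]
It contains $\sP$, and $\C[z]$ is dense in it.

Let $0\le n<L$ and $\frac12\le\rho\le1$. A {\it face vector} of radius $\rho$ is a random vector $w=(w_{n+1},\ldots,w_L)$ with independent coordinates, each uniformly distributed either on the circle $\rho\T$ or on the disk $\rho\D$. The letters $C$ and $c$ denote positive constants which may change from line to line.

\begin{La}\label{la:mom}
For $f,h\in\sP$ we have $\|fh\|\le2^{(\deg f+\deg h)/2}\|f\|\|h\|$, so $\sP$ is a ring. If $\deg f\le d$, $p\ge1$, $x,x'\in\cD^n$ and $w$ is a face vector, then
\[
\E|f(x,w)|^p\le C\|f\|^p,\qquad \E|f(x,w)-f(x',w)|^p\le C|x-x'|^p\|f\|^p,
\]
where $C$ depends only on $n$, $d$ and $p$.
\end{La}

\begin{pf}
A monomial of degree at most $D$ has at most $2^D$ monomial divisors, so the first claim follows from the Cauchy--Schwarz inequality. The monomials in $w$ are orthogonal and have norm at most one. Hence $\E|f(w)|^{2a}\le\|f^a\|^2$ for $a\in\N$, which settles the case $n=0$. In general, expand $f$ in powers of $x$.
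\end{pf}

\section{The ring $\sP$}\label{s3}
The {\it width} of a monomial is the number of distinct variables in it. Let $\sP_e$ be the space of elements of $\sP$ whose monomials all have width at most $e$. Let $\mathscr A_e$ be the algebra generated by $\sP_e$ and $\C[z]$.

For a finite set $J\subset\N$, let $E_J$ be the space of finitely supported complex functions on $J\times\N$. Let $e\ge1$ and $f\in\sP_e$. For pairwise disjoint $J_1,\ldots,J_e$ and $v_b\in E_{J_b}$ put
\[
T_f(v_1,\ldots,v_e)=\sum f[z_{j_1}^{a_1}\cdots z_{j_e}^{a_e}]\;v_1(j_1,a_1)\cdots v_e(j_e,a_e),
\]
where $f[\,\cdot\,]$ is the coefficient of a monomial in $f$.

A {\it test of size $K$ beyond $n$} consists of pairwise disjoint finite sets $J_1,\ldots,J_e\subset\{n+1,n+2,\ldots\}$ and vectors $v_{b,i}\in E_{J_b}$. Here $1\le i\le K$ for $b<e$, and $1\le i\le K^{e-1}$ for $b=e$. The {\it array} of $f$ for this test is
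\[
t_{i_1\ldots i_e}=T_f(v_{1,i_1},\ldots,v_{e,i_e}).
\]
We view it as a square matrix with row index $(i_1,\ldots,i_{e-1})$ and column index $i_e$.

\begin{Dn}
An element $f\in\sP_e$ is $e$-diffuse if, for all $K$ and $n$, its array is invertible for some test of size $K$ beyond $n$. A diffuse system is a tuple $g=(g_1,\ldots,g_s)$, with $g_i\in\sP_{e_i}$ and $e_i\ge1$, such that for each $e$ every nontrivial linear combination of the $g_i$ with $e_i=e$ is $e$-diffuse.
\end{Dn}

In particular, $f\in\sP_1$ is $1$-diffuse exactly when it involves infinitely many variables.

\begin{La}\label{la:dich}
If $f\in\sP_e$ is not $e$-diffuse, then $f\in\mathscr A_{e-1}$.
\end{La}

\begin{pf}
There are $K$ and $n$ such that the determinant vanishes on all arrays of $f$ for tests of size $K$ beyond $n$. Let $\Pi$ be a nonzero polynomial of least degree which vanishes on these arrays. It is not constant, so after relabelling we may assume that $\partial\Pi/\partial t_{1\ldots1}$ is a nonzero polynomial. By minimality, this derivative is nonzero at the array $t^\emptyset$ of some test $(J_b,v_{b,i})$. Let $n'$ exceed $n$ and all elements of the $J_b$.

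Take distinct $j_1,\ldots,j_e>n'$ and any $a_1,\ldots,a_e\ge1$. Let $\epsilon_b$ be the indicator function of $(j_b,a_b)$. Replacing $J_b$ by $J_b\cup\{j_b\}$ and $v_{b,1}$ by $v_{b,1}+\tau_b\epsilon_b$, with $\tau_b\in\C$, gives another test. Its array is
\[
\sum_{I\subset\{1,\ldots,e\}}\Big(\prod_{b\in I}\tau_b\Big)t^I,
\]
where $t^I$ depends only on the pairs $(j_b,a_b)$, $b\in I$. Each entry of $t^I$ is a fixed finite linear combination of coefficients $f[\mu\prod_{b\in I}z_{j_b}^{a_b}]$, with $\mu$ a monomial in $z_1,\ldots,z_{n'}$. For $I=\{1,\ldots,e\}$, the entry in position $(1,\ldots,1)$ is $f[z_{j_1}^{a_1}\cdots z_{j_e}^{a_e}]$, and the other entries vanish.

Apply $\Pi$ and take the coefficient of $\tau_1\cdots\tau_e$. This gives
\[
\sum_\pi D^{\#\pi}\Pi(t^\emptyset)\big((t^I)_{I\in\pi}\big)=0,
\]
where $\pi$ runs over the partitions of $\{1,\ldots,e\}$. Solving for the term of the partition with one part, we obtain
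\begin{equation}\label{split}
f[z_{j_1}^{a_1}\cdots z_{j_e}^{a_e}]=\sum_\kappa\prod_{I\in\pi_\kappa}\phi_{\kappa,I}\big((j_b,a_b)_{b\in I}\big).
\end{equation}
The sum is finite, and each partition $\pi_\kappa$ has at least two parts. Each $\phi_{\kappa,I}$ is a constant multiple of an entry of $t^I$. It is therefore square summable, and it vanishes when $\sum_{b\in I}a_b>\deg f$. Hence
\[
h_{\kappa,I}=\sum\phi_{\kappa,I}\big((j_b,a_b)_{b\in I}\big)\prod_{b\in I}z_{j_b}^{a_b}
\]
belongs to $\sP_{e-1}$, the sum being over distinct $j_b>n'$ and all $a_b\ge1$, $b\in I$.

Let $f'$ be the part of $f$ made of the monomials of width $e$ in the variables beyond $n'$. By \eqref{split} and Lemma \ref{la:mom},
\[
e!\,f'-\sum_\kappa\prod_{I\in\pi_\kappa}h_{\kappa,I}\in\sP_{e-1}.
\]
Thus $f'\in\mathscr A_{e-1}$. Finally, $f-f'$ is a finite sum of terms $z_j^ah$ with $j\le n'$, $a\ge0$ and $h\in\sP_{e-1}$.
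\end{pf}

\begin{Tm}\label{tm:reg}
Every finite subset of $\sP$ is contained in $\C[z_1,\ldots,z_n,g_1,\ldots,g_s]$ for some $n,s\ge1$ and some diffuse system $g$.
\end{Tm}

\begin{pf}
For $e\ge1$ choose $\mathcal G_e\subset\sP_e$ representing a basis of the vector space $\sP_e/(\sP_e\cap\mathscr A_{e-1})$. Note that $\mathcal G_1$ is not empty. By induction on $e$, the coordinates and $\mathcal G_1\cup\cdots\cup\mathcal G_e$ generate $\mathscr A_e$, and $\sP=\bigcup_e\mathscr A_e$. By Lemma \ref{la:dich}, every finite subset of $\bigcup_e\mathcal G_e$ is a diffuse system.
\end{pf}

\section{Smooth densities}\label{s4}
Throughout this section $g$ is a diffuse system and $n$ is fixed.

\begin{Tm}\label{tm:decay}
For every $M\in\N$ there are $C$ and $L_0$ such that
\[
\big|\E\exp\big(i\re\,\lambda\cdot g(x,w)\big)\big|\le C(1+|\lambda|)^{-M},\qquad\lambda\in\C^s,
\]
for all $x\in\cD^n$ and all face vectors $w=(w_{n+1},\ldots,w_L)$ with $L\ge L_0$.
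\end{Tm}

\begin{pf}
Let $d$ bound the degrees of the $g_i$, and put $\gamma=1/(2d+1)$.

{\it Step 1: one variable.} For every coordinate $w_j$ of a face vector,
\begin{equation}\label{vdc}
\Big|\E\exp\Big(i\re\sum_{a=1}^d\xi_aw_j^a\Big)\Big|\le C(1+|\xi|)^{-\gamma},\qquad\xi\in\C^d.
\end{equation}
Indeed, for $|\xi|=1$ the derivative of $\re\sum\xi_ae^{ia\theta}$ has at most $2d$ zeros in a period, counted with multiplicity. So at each point some derivative of order between $1$ and $2d+1$ is nonzero. Compactness and van der Corput's lemma \cite[Chapter VIII]{Stein} give \eqref{vdc} on the unit circle. On a circle of radius $\tau\le1$ the bound is multiplied by at most $\tau^{-d\gamma}$, and integration in $\tau$ covers disks.

{\it Step 2: one width.} Let $\mathcal F_e$ be the compact set of combinations $\sum_{e_i=e}\lambda_ig_i$ with $\sum|\lambda_i|^2=1$. Fix $f_0\in\mathcal F_e$ and $M$. We claim that there is a finite set $J\subset\{n+1,n+2,\ldots\}$ such that
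\begin{equation}\label{onewidth}
\big|\E_J\exp\big(i\re(tf+h+\eta\cdot w_J)\big)\big|\le C(1+t)^{-M}(1+|\eta|)^M
\end{equation}
for $f\in\mathcal F_e$ near $f_0$, $t\ge0$, $h\in\sP_{e-1}$, $\eta\in\C^J$ and $L\ge\max J$. Here $\E_J$ is the expectation over $w_J=(w_j)_{j\in J}$, and the other variables are frozen at arbitrary values.

If $e=1$, let $J$ index $(2d+1)M$ variables beyond $n$ which occur in $f_0$. The expectation factors, and \eqref{onewidth} follows from \eqref{vdc} and the inequality $1+|\xi|\le(1+|\xi+\xi'|)(1+|\xi'|)$.

Let $e\ge2$. Fix an integer $m>d/\gamma$ and put $K=(2m)^eM$. Choose a test of size $K$ beyond $n$ for which the array of $f_0$ is invertible, and let $J=J_1\cup\cdots\cup J_e$. We may regard the test vectors as elements of $E_b=\C^{J_b\times\{1,\ldots,d\}}$. For $f$ near $f_0$ the array has a uniformly bounded inverse. Taking suitable linear combinations of the $v_{e,i}$, we get linear maps $\phi_b:\C^K\to E_b$, with norms at most a fixed number $\kappa$, such that
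\begin{equation}\label{diag}
T_f(\phi_1y_1,\ldots,\phi_ey_e)=\sum_{i=1}^Ky_{1,i}\cdots y_{e,i}.
\end{equation}

Put $U_b=(w_j^a)_{j\in J_b,\,1\le a\le d}\in E_b$. A monomial of width at most $e$ which meets every $J_b$ contains one variable from each $J_b$ and no other variable. Hence
\[
tf+h+\eta\cdot w_J=t\,T_f(U_1,\ldots,U_e)+R_1+\cdots+R_e,
\]
where $R_b$ does not involve the variables of $J_b$. Let $V_b$ be the alternating sum of $2m$ independent copies of $U_b$. We apply Jensen's inequality $|\E X|^{2m}\le\E|\E_{J_b}X|^{2m}$ for $b=1,\ldots,e$ in turn. The $b$-th application replaces $U_b$ by $V_b$, and removes all terms which do not involve $J_b$. So the left side $\Lambda$ of \eqref{onewidth} satisfies
\[
\Lambda^{(2m)^e}\le\E\exp\big(it\re T_f(V_1,\ldots,V_e)\big).
\]

The characteristic function of $V_b$ is nonnegative. By \eqref{vdc} and the choice of $m$, its integral is at most $C$. Thus $V_b$ has a bounded density with bounded support, and its law is at most $C$ times that of a standard complex Gaussian vector $G_b$ in $E_b$. Integrating first in $V_1$ leaves a nonnegative integrand, so we may replace $V_2,\ldots,V_e$ by $G_2,\ldots,G_e$ at the cost of a constant factor. Integrating first in $G_2$, we may then replace $V_1$ by $G_1$.

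Let $G_b'$ be a standard complex Gaussian vector in $\C^K$. For a linear form $\xi$ on $E_b$,
\[
\E e^{i\re\xi(G_b)}=e^{-|\xi|^2/4}\le e^{-|\xi\circ\phi_b|^2/(4\kappa^2)}=\E e^{i\re\xi(\phi_bG_b'/\kappa)}.
\]
So replacing each $G_b$ in turn by $\phi_bG'_b/\kappa$ can only increase the expectation. Let $\zeta_2,\ldots,\zeta_e$ be independent standard complex Gaussian variables. By \eqref{diag},
\[
\Lambda^{(2m)^e}\le C\Big(\E\exp\big(-t^2\kappa^{-2e}|\zeta_2\cdots\zeta_e|^2/4\big)\Big)^K\le Ct^{-K},
\]
because $e^{-a^2/4}\le C/a$ for $a>0$ and $\E|\zeta_b|^{-1}<\infty$. As $\Lambda\le1$, this proves \eqref{onewidth}.

{\it Step 3: all widths.} Let $\varphi(\lambda)$ be the expectation in the theorem. Let $\lambda^{(e)}$ and $\lambda^{(>e)}$ collect the $\lambda_i$ with $e_i=e$ and $e_i>e$ respectively. If $\lambda^{(e)}\ne0$, write
\[
\lambda\cdot g=tf+h+h',\qquad t=|\lambda^{(e)}|,\quad f\in\mathcal F_e,\quad h\in\sP_{e-1},\quad h'=\sum_{e_i>e}\lambda_ig_i .
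\]
Finitely many neighborhoods from Step 2 cover $\mathcal F_e$. Take one containing $f$, with its set $J$, and freeze the variables outside $J$. Let $Q$ be the sum of the moduli of the coefficients of the $g_i$, viewed as polynomials in $w_J$. Multiplying by a fixed cutoff function and using Fourier inversion, we get on $\cD^J$
\[
e^{i\re h'}=\int_{\C^J}\beta(\eta)e^{i\re\eta\cdot w_J}d\eta,\qquad
\int|\beta(\eta)|(1+|\eta|)^Md\eta\le C(1+|\lambda^{(>e)}|Q)^{M'},
\]
with $M'$ depending only on $M$ and $J$. All moments of $Q$ are bounded, by Lemma \ref{la:mom}. Hence \eqref{onewidth} shows that for every $M$ there is an $M'$ such that, for large $L$ and all $\lambda$,
\begin{equation}\label{tri}
|\varphi(\lambda)|\le C(1+|\lambda^{(e)}|)^{-M}(1+|\lambda^{(>e)}|)^{M'}.
\end{equation}
Suppose that $|\varphi(\lambda)|\le C(1+|\lambda^{(>e)}|)^{-M''}$ is known for every $M''$ and large $L$. This is trivially so for the largest $e$. Take $M''=M+M'$ and multiply by \eqref{tri}. Since $M$ is arbitrary, the same statement follows for $e-1$. For $e=0$ it is the theorem.
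\end{pf}

\begin{Cy}\label{cy:flat}
For every $M$ there are $C$ and $L_0$ with the following property. Let $L\ge L_0$, $x\in\cD^n$, $y\in\C^s$ and $\delta>0$, and let $w$ be a face vector of radius $\rho$. Then
\[
\Pb(|g(x,w)-y|\le\delta)\le C\delta^{2s}.
\]
If moreover $y\notin g(x,\rho\cD^{L-n})$, this probability is at most $C\delta^M$.
\end{Cy}

\begin{pf}
By Fourier inversion, $g(x,w)$ has a density whose derivatives up to order $M$ are continuous and uniformly bounded. This gives the first bound. In the second case the density vanishes near $y$, since $g(x,\rho\cD^{L-n})$ is compact, and we apply Taylor's formula at $y$.
\end{pf}

\section{Thin sets}\label{s5}
Distances are now measured in the maximum norm, and the distance to the empty set is $\infty$. We use standard facts on semialgebraic sets, for which we refer to \cite{BCR}. ``Nash'' means semialgebraic and real analytic.

\begin{Dn}
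A Nash map $\gamma$ from an open interval to $\cD^n$ is a rising arc if, for some $J\subset\{1,\ldots,n\}$, we have $\gamma_j=e^{i\theta_j}$ with $\theta_j$ real and $\theta_j'>0$ for $j\in J$, and $|\gamma_j|<1$ for $j\notin J$. A semialgebraic subset of $\cD^n$ is thin if it contains no rising arc.
\end{Dn}

A constant map into $\D^n$ is a rising arc, with $J=\emptyset$. So thin sets do not meet $\D^n$.

\begin{La}\label{la:thin}
Let $X\subset\C^n\times\C^s$ be a complex algebraic set. Put
\[
W=\overline{X\cap(\D^n\times\C^s)},\qquad Z=\big(X\cap(\cD^n\times\C^s)\big)\setminus W .
\]
Then the closure $Y$ of the projection of $Z$ to $\cD^n$ is thin.
\end{La}

\begin{pf}
Suppose that $\gamma$ is a rising arc in $Y$, with index set $J$. By semialgebraic choice there is a semialgebraic map $\Gamma(t,\eps)\in Z$, $0<\eps<1$, whose first $n$ coordinates are within $\eps$ of $\gamma(t)$. By cylindrical decomposition there is a rectangle $[a,b]\times(0,\eps_0)$, $a<b$, on which $\Gamma$ is Nash and each of the functions $|\Gamma_j|^2-1$ and $\im(\overline{\Gamma_j}\,\partial_t\Gamma_j)$, $j\le n$, has constant sign (possibly zero).

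Let $J'$ be the set of $j\le n$ with $|\Gamma_j|=1$ on the rectangle. Letting $\eps\to0$, we see that $J'\subset J$. For $j\in J'$, the increment of $\arg\Gamma_j(\cdot,\eps)$ over $[a,b]$ tends to that of $\arg\gamma_j$, which is positive. Hence $\partial_t\arg\Gamma_j>0$ on the rectangle.

Fix an interior point $(t_0,\eps)$ and extend $t\mapsto\Gamma(t,\eps)$ holomorphically near $t_0$. The extension takes values in $X$. For small $\tau>0$ we have $|\Gamma_j(t_0+i\tau,\eps)|<1$ for all $j\le n$. This follows from the Cauchy--Riemann equations if $j\in J'$, and from continuity otherwise. Thus $\Gamma(t_0,\eps)\in W$, a contradiction.
\end{pf}

For $E\subset\cD^n$, let $\capa E$ be the infimum of $u(0)$ over the real parts $u$ of functions in the polydisk algebra such that $u\ge0$ on $\cD^n$ and $u\ge1$ on $E$. This set function is monotone and subadditive. In the rest of this section $\partial_j$ is the derivative with respect to $\theta_j=\arg z_j$.

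\begin{La}\label{la:slab}
Let $\tau$ be a real trigonometric polynomial of degree at most $D$ on $\T^\nu$, $\nu\ge1$, with $|\tau|\le1$. For $0<\delta,\eta\le1$,
\[
\capa\{\zeta\in\T^\nu:\ |\tau(\zeta)|\le\delta,\ \partial_j\tau(\zeta)\ge\eta\text{ for all }j\}\le C\delta\eta^{-2\nu-4},
\]
where $C$ depends only on $\nu$ and $D$.
\end{La}

\begin{pf}
Let $\chi_0\ge0$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Put
\[
\chi=\prod_j\chi_0(\partial_j\tau/\eta),\qquad v=\chi\,e^{1-\tau^2/\delta^2}.
\]
Then $v\ge0$, and $v\ge1$ on the set in question. On each circle in the $\theta_1$ direction, the set where $\partial_1\tau>0$ consists of at most $2D$ arcs. Taking $\tau$ as the variable on each arc gives $\widehat v(0)\le C\delta/\eta$.

Call $\alpha\in\mathbb Z^\nu$ mixed if it has both a positive and a negative entry. Writing the Gaussian as a Fourier integral, we get
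\[
|\widehat v(\alpha)|\le C\delta\int_{\mathbb R}\Big|\int_{\T^\nu}\chi\,e^{i(\xi\tau-\alpha\cdot\theta)}d\theta\Big|\,d\xi .
\]
If $\alpha$ is mixed, then for each $\xi$ there is a $j$ with $\xi\alpha_j\le0$. On the support of $\chi$ this gives $|\xi\nabla\tau-\alpha|\ge\eta|\xi|/2$. Since also $|\alpha|\le|\xi\nabla\tau-\alpha|+C|\xi|$, we have there
\[
|\xi\nabla\tau-\alpha|\ge c\,\eta(|\xi|+|\alpha|).
\]
Derivatives of $\chi$ of order $a$ are $O(\eta^{-a})$. Hence each integration by parts in the inner integral gains a factor $C\eta^{-2}(|\xi|+|\alpha|)^{-1}$. After $\nu+2$ of them we can integrate in $\xi$ and sum in $\alpha$:
\[
\beta:=\sum_{\alpha\text{ mixed}}|\widehat v(\alpha)|\le C\delta\eta^{-2\nu-4}.
\]
The function $u=\beta+v-\sum_{\alpha\text{ mixed}}\widehat v(\alpha)e^{i\alpha\cdot\theta}$ is real and smooth, and has no mixed frequencies. It is therefore the real part of a function in the polydisk algebra. Moreover $u\ge v$ on $\T^\nu$ and $u(0)=\widehat v(0)+\beta$.
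\end{pf}

\begin{Tm}\label{tm:G}
Let $Y\subset\cD^n$ be compact, semialgebraic and thin. Then there are $c>0$ and a holomorphic function $G$ on $\D^n$ such that $\re G(x)\ge\dist(x,Y)^{-c}$ for all $x\in\D^n$.
\end{Tm}

\begin{pf}
Let $Y_\delta=\{x\in\cD^n:\dist(x,Y)\le\delta\}$. We first show, by induction on $\dim Y$, that for some $c_0>0$
\begin{equation}\label{cap}
\capa Y_\delta\le C\delta^{c_0},\qquad0<\delta\le1 .
\end{equation}
This is trivial if $Y$ is empty. Otherwise, partition $Y$ into finitely many Nash manifolds $\Sigma$, each Nash diffeomorphic to an open cube or a point. We choose them so that the set $K$ of indices $j$ with $|x_j|=1$ is constant on each $\Sigma$. By thinness, $K\ne\emptyset$.

For $\emptyset\ne J\subset K$ let $\pi_J:\Sigma\to\T^J$ be the projection. Choose $D$ so that, for all $\Sigma$ and $J$, the ideal of real trigonometric polynomials vanishing on $\pi_J\Sigma$ is generated in degree at most $D$. Let $\mathcal I_{\Sigma,J}$ be the compact set of elements $\tau$ of this ideal with $\deg\tau\le D$ and $|\tau|\le1$. The function
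\[
\eta(p)=\max_{J}\ \max_{\tau\in\mathcal I_{\Sigma,J}}\ \min_{j\in J}\ \partial_j\tau(\pi_Jp),\qquad p\in\Sigma,
\]
is nonnegative, continuous and semialgebraic on $\Sigma$.

We claim that its zero set has smaller dimension than $\Sigma$. Since $\Sigma$ is connected and analytic, the real Zariski closure $\Sigma_J$ of $\pi_J\Sigma$ is irreducible. Its dimension is the maximal rank of $\pi_J$. Outside a proper analytic subset of $\Sigma$, every $\pi_J$ has maximal rank at $p$, and $\pi_Jp$ is a nonsingular point of $\Sigma_J$. Fix such a $p$. Then $d\pi_J(T_p\Sigma)$ is the Zariski tangent space of $\Sigma_J$, and its annihilator is spanned by the differentials of the elements of $\mathcal I_{\Sigma,J}$.

By thinness, no vector in $T_p\Sigma$ has $d\theta_j>0$ for all $j\in K$. Separating a subspace of $\mathbb R^K$ from the open positive orthant, we find a nonempty $J\subset K$ and numbers $\xi_j>0$ with $\sum_{j\in J}\xi_jd\theta_j=0$ on $T_p\Sigma$. A positive multiple of this covector equals $d\tau(\pi_Jp)$ for some $\tau\in\mathcal I_{\Sigma,J}$. So $\eta(p)>0$, which proves the claim.

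Let $Y'$ be the closure of the union, over all $\Sigma$, of the zero set of $\eta$ and of $\overline\Sigma\setminus\Sigma$. It is a compact thin subset of $Y$ of smaller dimension. For $0<\rho\le1$ the sets $\{p\in\Sigma:\dist(p,Y')\ge\rho\}$ are compact, and $\eta$ is positive on them. Its minimum there is a monotone semialgebraic function of $\rho$. Hence $\eta\ge\eta_\rho:=c\rho^b$ on these sets, for some $0<c\le1$ and $b>0$.

In each $\mathcal I_{\Sigma,J}$ choose an $\eta_\rho/2$-net for the $C^1$ norm. The nets can be taken to have at most $C\rho^{-b'}$ elements in all. Let $p\in Y$ with $\dist(p,Y')\ge\rho$. Some $\tau$ in one of the nets satisfies $\tau(\pi_Jp)=0$ and $\partial_j\tau(\pi_Jp)\ge\eta_\rho/2$ for $j\in J$. Assume that $\delta/\eta_\rho$ is small. Then $|\tau|\le C\delta$ and $\partial_j\tau\ge\eta_\rho/4$ at all points of $\T^J$ within $2\delta$ of $\pi_Jp$. The function $u$ which Lemma \ref{la:slab} attaches to $\tau$ and these bounds is at least $1$ at those points. By Poisson's formula, $u\ge c'>0$ at all points of $\cD^J$ within $\delta$ of $\pi_Jp$, where $c'$ depends only on $n$. Summing over the nets, we get
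\[
\capa Y_\delta\le\capa Y'_{\rho+\delta}+C\delta\rho^{-b''}.
\]
Taking $\rho$ to be a small positive power of $\delta$ proves \eqref{cap}.

For $i\ge0$ let $u_i$ be admissible for $Y_{2^{-i}}$, with $u_i(0)\le C2^{-ic_0}$. Put $c=c_0/2$. By Harnack's inequality, $u=1+\sum_i2^{(i+1)c}u_i$ converges locally uniformly on $\D^n$. So $u$ is the real part of a holomorphic function $G$. Since $Y$ does not meet $\D^n$, we have $u\ge\dist(\cdot,Y)^{-c}$ there.
\end{pf}

\section{Division}\label{s6}
For $S\subset\{1,\ldots,L\}$, let $\mu_S$ be the product of normalized area measure on $\D$ for $j\in S$ and normalized arc length on $\T$ for $j\notin S$. For a form $\omega=\sum_S\omega_S\,d\bar z_S$, smooth on $\cD^L$, put
\[
\|\omega\|^2=\sum_S\int|\omega_S|^2d\mu_S .
\]
This is the norm of the image of $\omega$ in $\mathcal L^{\otimes L}$, where $\mathcal L=L^2(\T)\oplus L^2(\D)$. Write $\mathcal L=\C1\oplus\mathcal L'$ orthogonally, with $1$ the constant function on $\T$. For $U\subset\{1,\ldots,L\}$, let $\omega^U$ be the component of $\omega$ with factor $\mathcal L'$ for $j\in U$ and factor $\C1$ for $j\notin U$. Put
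\[
\|\omega\|_{(m)}^2=\sum_U(1+\#U)^m\|\omega^U\|^2 .
\]
On holomorphic functions this is the norm of $\mathscr D_m$.

\begin{La}\label{la:dbar}
There is a linear operator $\mathscr T$ on smooth forms on $\cD^L$, lowering the degree by one, such that $\|\mathscr T\omega\|_{(m)}\le\|\omega\|_{(m)}$ for all $m$, and $\bar\partial\mathscr T\omega=\omega$ whenever $\omega$ is $\bar\partial$-closed and of positive degree.
\end{La}

\begin{pf}
In the variable $z_j$, let $\mathsf P_j$ be the Cauchy integral over $\T$ and let $\mathsf T_j$ be the solid Cauchy transform over $\D$. Both preserve smoothness up to the boundary. We use the classical operator (see \cite{NW})
\[
\mathscr T(\omega_S\,d\bar z_S)=(\mathsf P_1\cdots\mathsf P_{j-1}\mathsf T_j\omega_S)\,d\bar z_{S\setminus\{j\}},\qquad j=\min S,
\]
with $\mathscr T=0$ on functions. The identities $\partial_{\bar z_j}\mathsf T_j=1$ and $\mathsf T_j\partial_{\bar z_j}=1-\mathsf P_j$ give, by telescoping, $\bar\partial\mathscr T+\mathscr T\bar\partial=1$ in positive degrees.

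On $\T$ we have $\mathsf Tv=\sum_{a\ge0}z^{-a-1}\frac1\pi\int_\D v\zeta^adA$. So $\mathsf T$ is a contraction from $L^2(\D)$ into the negative frequencies, while $\mathsf P$ is the projection onto the nonnegative ones. The terms contributing to one coefficient of $\mathscr T\omega$ have different $j$, and are therefore orthogonal. Hence $\|\mathscr T\omega\|\le\|\omega\|$. Finally, $\mathsf P$ fixes $1$ and preserves mean zero, and $\mathsf T$ has its range in $\mathcal L'$. So $\mathscr T$ respects the decomposition indexed by $U$.
\end{pf}

\begin{La}\label{la:mult}
If $f$ is a polynomial of degree at most $d$ in $L$ variables, then $\|f\omega\|_{(m)}\le C\|f\|\|\omega\|_{(m+2d)}$, with $C$ depending only on $d$ and $m$. Consequently, an element of $\sP$ of degree at most $d$ multiplies $\mathscr D_{m+2d}$ continuously into $\mathscr D_m$.
\end{La}

\begin{pf}
For $a\ge1$, multiplication by $z^a$ is a contraction of $\mathcal L$ which maps $1$ into $\mathcal L'$. Thus $\langle z^\alpha\omega^U,\psi^{U'}\rangle=0$ unless $U=I\cup R$ and $U'=I'\cup R$, where $I\cup I'=\supp\alpha$ and $R$ is disjoint from $\supp\alpha$. Put
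\[
b(I)=\sum_{\supp\alpha=I}|f_\alpha|,\qquad a_\omega(I)^2=\sum_{U\supset I}\|\omega^U\|^2 .
\]
Then $\sum_{I,I'}b(I\cup I')^2\le6^d\|f\|^2$ and $\sum_{\#I\le d}a_\omega(I)^2\le\|\omega\|^2_{(d)}$. The Cauchy--Schwarz inequality, first in $R$ and then in $(I,I')$, gives
\[
|\langle f\omega,\psi\rangle|\le\sum_{I,I'}b(I\cup I')\,a_\omega(I)\,a_\psi(I')\le6^{d/2}\|f\|\|\omega\|_{(d)}\|\psi\|_{(d)} .
\]
Consider the block of multiplication by $f$ from the components with $\#U=\nu$ to those with $\#U'=\nu'$. It vanishes if $|\nu-\nu'|>d$, and otherwise its norm is at most $C\|f\|(1+\nu)^d$. This proves the inequality. The last claim follows by letting $L\to\infty$.
\end{pf}

For $f=(f_1,\ldots,f_r)$ we write $|f|^2=\sum|f_i|^2$ and $\|f\|^2=\sum\|f_i\|^2$.

\begin{Tm}\label{tm:div}
Let $d,r,n,m$ and $C_0$ be given, and put $M=4(2r+m+2dr)$. Let $L>n$, and let $f_1,\ldots,f_r$ be polynomials of degree at most $d$ with no common zero in $\cD^L$. Let $\Phi$ be holomorphic near $\cD^n$, with $|\Phi|\le1$ on $\cD^n$. Assume that
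\[
\|f\|\le C_0,\qquad\int|\Phi|^4|f|^{-M}d\mu_S\le C_0\quad\text{for all }S .
\]
Then $\Phi=\sum f_iu_i$ with $u_i$ holomorphic on $\D^L$ and $\|u_i\|_{(m)}\le C$, where $C$ depends only on $d,r,n,m$ and $C_0$.
\end{Tm}

\begin{pf}
We use forms with values in the exterior algebra of $\C^r$. Let $\iota$ be contraction with $f$ in that algebra, so that $\iota$ commutes with $\bar\partial$. Let $\sigma=\bar f/|f|^2$, and define
\[
\omega_0=\Phi\sigma,\qquad\omega_a=\sigma\wedge\bar\partial\omega_{a-1}.
\]
Then $\iota\omega_0=\Phi$ and $\iota\omega_a=\bar\partial\omega_{a-1}$. Also $\omega_r=0$, since its values have exterior degree $r+1$. Put $\omega'_r=0$ and $\omega'_{a-1}=\omega_{a-1}-\iota\mathscr T\omega'_a$. By descending induction, $\iota\omega_a'=\iota\omega_a$ and $\bar\partial\omega'_a=0$. So $u=\omega_0'$ is holomorphic and $\sum f_iu_i=\Phi$. By Lemmas \ref{la:dbar} and \ref{la:mult}, it remains to bound $\|\omega_a\|_{(m')}$ for $a<r$, where $m'=m+2dr$.

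Write $\omega=\omega_a$. Let $S$ run over the sets of $a$ indices, and $R$ over the sets of at most $m'$ indices outside $S\cup\{1,\ldots,n\}$. Let $\Theta_R=\prod_{j\in R}\partial/\partial\theta_j$. The weight $(1+\#U)^{m'}$ is at most $C$ times the number of such $R$ contained in $U$. Hence Parseval's identity gives
\[
\|\omega\|_{(m')}^2\le C\sum_{S,R}\int|\Theta_R\omega_S|^2d\mu_S .
\]
Now $\omega$ is $\Phi$ times the pullback by $f$ of a fixed smooth $(0,a)$-form on $\C^r\setminus\{0\}$, whose coefficients are homogeneous of degree $-2a-1$. The operator $\Theta_R$ does not act on $\Phi$. With $D_I=\prod_{j\in I}\partial/\partial z_j$, the chain rule gives
\[
|\Theta_R\omega_S|\le C|\Phi|\big(1+|f|^{-2r-m'}\big)\sum_\pi\prod_{I\in\pi}|D_If|,
\]
where $\pi$ runs over the partitions of $S\cup R$. By H\"older's inequality, the hypothesis and Lemma \ref{la:mom},
\[
\int|\Theta_R\omega_S|^2d\mu_S\le C\sum_\pi\prod_{I\in\pi}\|D_If\|^2 .
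\]
The sum of the right side over $S$ and $R$ is at most $C(1+\sum_I\|D_If\|^2)^{r+m'}$. This is bounded independently of $L$, because
\[
\sum_I\|D_If\|^2=\sum_\alpha|f_\alpha|^2\prod_j(1+\alpha_j^2)\le3^d\|f\|^2 .
\]
\end{pf}

\section{The Nullstellensatz}\label{s7}
We can now prove the main theorem.

\begin{Tm}\label{tm:null}
Let $f_1,\ldots,f_r\in\sP$ have no common zero in $\D^L$, for every $L$. Then there are $n$ and a holomorphic function $G$ on $\D^n$, with $\re G\ge0$, such that
\begin{equation}\label{bez}
e^{-\eps G}\in f_1\mathscr D_m+\cdots+f_r\mathscr D_m\qquad\text{for all }\eps>0\text{ and all }m.
\end{equation}
In particular, $f_1\C[z]+\cdots+f_r\C[z]$ is dense in $\Ht$. If the $f_i$ have no common zero in $\cD^L$, for every $L$, then one can take $G=0$.
\end{Tm}

\begin{pf}
By Theorem \ref{tm:reg}, $f=P(x,g)$, where $x=(z_1,\ldots,z_n)$, the system $g$ is diffuse, and $P:\C^n\times\C^s\to\C^r$ is polynomial. Let $X=P^{-1}(0)$. Let $W$, $Z$ and $Y$ be as in Lemma \ref{la:thin}, and let $G$ be given by Theorem \ref{tm:G}. For $x\in\D^n$ and a face vector $w$ of radius $\rho<1$, put
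\[
\Delta_Y=\min\{1,\dist(x,Y)\},\qquad\Delta_W=\min\{1,\dist((x,g(x,w)),W)\}.
\]
We claim that for every $M$ there are $C$ and $L_0$, independent of $x$ and $w$, such that
\begin{equation}\label{rare}
\Pb(\Delta_W<\delta)\le C\delta^M,\qquad0<\delta\le1,\quad L\ge L_0 .
\end{equation}

Let $M'$ be large. By Lemma \ref{la:mom}, the event $|g(x,w)|>1/\delta$ has probability at most $C\delta^{M'}$. Cover $\{|y|\le1/\delta\}$ by at most $C\delta^{-4s}$ sets of diameter at most $\delta$. Consider one of them which contains a point $y$ with $\dist((x,y),W)<\delta$. Choose $(x',y')\in X\cap(\D^n\times\C^s)$ within $\delta$ of $(x,y)$. Since $f$ has no zero in $\D^L$,
\[
y'\notin g(x',\rho\cD^{L-n}).
\]
If $g(x,w)$ lies in the chosen set, then
\[
|g(x',w)-y'|\le3\sqrt\delta\qquad\text{or}\qquad|g(x,w)-g(x',w)|\ge\sqrt\delta .
\]
For large $L$, each of these events has probability at most $C\delta^{M'}$. This follows from Corollary \ref{cy:flat} for the first, and from Lemma \ref{la:mom} and $|x-x'|\le\delta$ for the second. Taking $M'=M+4s$ gives \eqref{rare}.

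The zero set of $P$ in $\cD^n\times\C^s$ is $Z\cup W$. By the \L ojasiewicz inequality on closed semialgebraic sets \cite[Section 2.6]{BCR}, there is a $b>0$ such that
\[
|P(x,y)|\ge c\,(1+|y|)^{-b}\min\{1,\dist((x,y),Z\cup W)\}^b
\]
on $\cD^n\times\C^s$. Since $\dist((x,y),Z)\ge\dist(x,Y)$, we get
\[
|f(x,w)|^{-1}\le C(1+|g(x,w)|)^b\,\Delta_Y^{-b}\Delta_W^{-b}.
\]
By \eqref{rare} and Lemma \ref{la:mom}, it follows that $\E|f(x,w)|^{-M}\le C\Delta_Y^{-bM}$ for every $M$ and large $L$. Fix $\eps>0$ and put $\Phi=e^{-\eps G}$. By Theorem \ref{tm:G}, $|\Phi(x)|$ is at most a constant times any given power of $\Delta_Y$. Hence
\[
|\Phi(x)|^4\,\E|f(x,w)|^{-M}\le C,\qquad x\in\D^n,\quad L\ge L_0 .
\]

Let $\rho=1-1/L$. The last bound shows that Theorem \ref{tm:div} applies to $f(\rho z)$ and $\Phi(\rho z)$ on $\cD^L$, with one constant $C_0$ for all large $L$. The solutions are bounded in $\mathscr D_m^r$, so a subsequence converges weakly, and hence coefficientwise, to some $u\in\mathscr D_m^r$. Each coefficient of a product involves only finitely many coefficients of the factors. Therefore $\sum f_iu_i=\Phi$, which is \eqref{bez}.

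By Lemma \ref{la:mult}, with $m$ large, $\Phi$ lies in the closure of $\sum f_i\C[z]$. Since $\|\Phi-1\|^2\le2-2\re\Phi(0)\to0$ as $\eps\to0$, that closure contains $1$, and hence $\C[z]$.

Finally, suppose that $f$ has no zero in any $\cD^L$. The proof of \eqref{rare} then allows $x'\in\cD^n$. So the whole argument runs with $W=X\cap(\cD^n\times\C^s)$, $Z=Y=\emptyset$ and $G=0$.
\end{pf}

The last assertion requires no lower bound on $|f|$. For instance, it applies to $1-\sum_j2^{-j}z_j$, whose modulus has infimum $0$ on $\bigcup_L\D^L$.

We next allow zeros. The following is the Douglas--Paulsen description of closed submodules, in the setting of $\sP$.

\begin{Tm}\label{tm:module}
Let $F\in\sP^{N\times r}$ and $v\in\sP^N$. The following are equivalent:\\
$(1)$ $v$ belongs to the closure of $F\sP^r$ in $\Ht^N$.\\
$(2)$ For every $L$ and every $p\in\D^L$, the equation $F(z)u(z)=v(z)$ has a holomorphic solution in a neighborhood of $p$ in $\C^L$.\\
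$(3)$ There is a holomorphic function $G$ on some $\D^n$, with $\re G\ge0$, such that $e^{-\eps G}v\in F\mathscr D_m^r$ for all $\eps>0$ and all $m$.
\end{Tm}

\begin{pf}
Assume $(1)$. Let $\mathcal O_p$ be the ring of holomorphic germs at $p\in\D^L$, with maximal ideal $\mathfrak m$. The natural map $\Ht\to\mathcal O_p/\mathfrak m^a$ is continuous, and its target has finite dimension. So $v\in F\mathcal O_p^r+\mathfrak m^a\mathcal O_p^N$ for every $a$. Krull's intersection theorem gives $(2)$.

Assume $(2)$. By Theorem \ref{tm:reg}, write $F=\widetilde F(x,g)$ and $v=\widetilde v(x,g)$, where $g$ is diffuse and $\widetilde F$, $\widetilde v$ have entries in $R=\C[x_1,\ldots,x_n,y_1,\ldots,y_s]$. Let $P_1,\ldots,P_\nu$ generate the ideal $\{P\in R:P\widetilde v\in\widetilde FR^r\}$, and put $f_i=P_i(x,g)$.

Let $L$ be large and $p\in\D^L$. We apply the first bound of Corollary \ref{cy:flat} with $w$ uniform on $\D^{L-n}$. It shows that the fibers of $g(x,\cdot)$ in $\D^{L-n}$ have codimension $s$. Indeed, a component of codimension $s'<s$ would give a probability of at least $c\delta^{2s'}$. Thus the fiber of $(x,g):\C^L\to\C^{n+s}$ has dimension $L-n-s$ at $p$.

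Let $R'$ be the localization of $R$ at the image of $p$. A local homomorphism of regular local rings is faithfully flat when the dimension of its closed fiber is the difference of their dimensions \cite[Theorem 23.1]{Mat}. So $R'\to\mathcal O_p$ is faithfully flat, and $(2)$ gives $\widetilde v\in\widetilde F(R')^r$. This means that $f_i(p)\ne0$ for some $i$. Hence the $f_i$ have no common zero in $\D^L$ for large $L$, and so for all $L$. Since $f_iv\in F\sP^r$, multiplying \eqref{bez} by $v$ and using Lemma \ref{la:mult} gives $(3)$.

Assume $(3)$. By Lemma \ref{la:mult}, $e^{-\eps G}v$ lies in the closure of $F\C[z]^r$. On functions of $n$ variables all the norms $\|\cdot\|_{(m)}$ are equivalent, so $e^{-\eps G}\to1$ in every $\mathscr D_m$ as $\eps\to0$. By Lemma \ref{la:mult} again, $e^{-\eps G}v\to v$ in $\Ht^N$, and $(1)$ follows.
\end{pf}

\begin{Cy}
Let $\varphi_i(t)=\sum_{\nu\ge1}a_i(\nu)\sin\pi\nu t$, $i=1,\ldots,r$, where the $a_i$ are square summable. Assume that, for some $d$, $a_i(\nu)=0$ whenever $\nu$ has more than $d$ prime factors, counted with multiplicity. Then the functions $\varphi_i(mt)$, $i\le r$, $m\in\N$, are complete in $L^2(0,1)$ if and only if there is no square summable, completely multiplicative $\chi:\N\to\C$ with $\chi(1)=1$ and $\sum_\nu a_i(\nu)\chi(\nu)=0$ for all $i$.
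\end{Cy}

\begin{pf}
We use Bohr's correspondence, as in \cite{HLS}. Let $p_j$ be the $j$-th prime, and map $\sqrt2\sin\pi\nu t$ to $z^\alpha$, where $\nu=\prod p_j^{\alpha_j}$. This is a unitary map from $L^2(0,1)$ onto $\Ht$. It sends the $\varphi_i$ into $\sP$, and dilations to multiplications by monomials. A common zero in $\D^L$ defines such a $\chi$ by $\chi(p_j)=z_j$. So Theorem \ref{tm:null} gives completeness if there is no such $\chi$. Conversely, such a $\chi$ defines a nonzero continuous functional which annihilates all the dilations.
\end{pf}

\begin{Rk}\label{rk:sharp}
Neither finiteness assumption in Theorem \ref{tm:null} can be dropped. For the degree, the function $\exp\frac{z_1+1}{z_1-1}$ belongs to $\Ht$ and has no zero, but its multiples are not dense. For the number of generators, take
\[
f_j=z_j^2-\frac1{2j},\qquad j=1,2,\ldots
\]
These have no common zero which is square summable, and their restrictions to each $\C^L$ generate the unit ideal. Yet all their polynomial multiples are orthogonal to $\prod_j(1-z_j^2/(2j))^{-1}$, which belongs to $\Ht$.
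\end{Rk}

\section{Approximately controllable pairs}\label{s8}
We return to \eqref{sys}. Let $k\ge0$, and assume that the entries of $A$ and $B$ belong to $\mathcal H_k$ and have finite chaos order. By Lemma \ref{la:mom}, inputs of the same kind produce states of the same kind. Put
\[
\mathbf K=\begin{pmatrix}\mathbf B&\mathbf A\mathbf B&\cdots&\mathbf A^{N-1}\mathbf B\end{pmatrix}.
\]

\begin{Dn}
A vector in $\mathcal H_k^N$ is approximately reachable if it is a limit in $\mathcal H_k^N$ of states of \eqref{sys} produced by inputs in $\mathcal H_k^q$ of finite chaos order. The pair $(A,B)$ is approximately controllable in $\mathcal H_k$ if every vector in $\mathcal H_k^N$ is approximately reachable.
\end{Dn}

\begin{Tm}\label{tm:control}
Let the entries of $A$ and $B$ belong to $\mathcal H_k$ and have finite chaos order, and let $\Omega_k$ be given by \eqref{Omega}.\\
$(1)$ The pair $(A,B)$ is approximately controllable in $\mathcal H_k$ if and only if $\operatorname{rank}\mathbf K(z)=N$ for every $z\in\Omega_k$.\\
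$(2)$ A vector $v\in\mathcal H_k^N$ of finite chaos order is approximately reachable if and only if, for every $L$, the equation $\mathbf K(z)u(z)=\mathbf I(v)(z)$ on $\C^L$ has a holomorphic solution near each point of $\Omega_k\cap\C^L$.\\
$(3)$ Assume that $\operatorname{rank}\mathbf K(z)=N$ for all finitely supported $z$ with $|z_j|\le(2j)^{-k/2}$ for every $j$. Then every $v\in\mathcal H_k^N$ of finite chaos order is reached exactly, in $N$ steps, with inputs in $\mathcal H_k^q$ (possibly of infinite chaos order).
\end{Tm}

\begin{pf}
After the substitution \eqref{scale}, $\mathcal H_k$ becomes $\Ht$, the set $\Omega_k$ becomes $\bigcup_L\D^L$, and $\mathbf K$ has entries in $\sP$. By the Cayley--Hamilton theorem over $\sP$, the states produced by inputs in $\sP^q$ form the module $\mathbf K\sP^{Nq}$. So $(2)$ is Theorem \ref{tm:module}.

If $\mathbf K$ has full rank at a point, the equation in $(2)$ is solvable near that point for every $v$. Conversely, its solvability for all constant $v$ forces full rank. Since $\sP$ is dense in $\Ht$, this proves $(1)$.

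Under the assumption of $(3)$, the maximal minors $f_i$ of $\mathbf K$ have no common zero in any $\cD^L$. By Theorem \ref{tm:null}, $1\in\sum f_i\mathscr D_m$ for every $m$. By Cramer's rule, $f_iv\in\mathbf K\sP^{Nq}$. Hence $v\in\mathbf K\mathscr D_m^{Nq}$ for every $m$, by Lemma \ref{la:mult}.
\end{pf}

We conclude with the precise role of the mean system.

\begin{Cy}
Let the entries of $A$ and $B$ be square integrable random variables of finite chaos order. Let $\mathcal K$ be the set of real $k\ge0$ for which $(A,B)$ is approximately controllable in $\mathcal H_k$. If the mean pair $(\mathbf A(0),\mathbf B(0))$ is not controllable, then $\mathcal K$ is empty. Otherwise $\mathcal K$ is a closed half-line $[k_0,\infty)$, and the exact reachability of Theorem \ref{tm:control}$(3)$ holds for every $k>k_0$.
\end{Cy}

\begin{pf}
The entries belong to $\mathcal H_0$, so Theorem \ref{tm:control} applies for every $k\ge0$. The first claim follows since $0\in\Omega_k$. If the mean pair is controllable, let $f\in\sP$ be a maximal minor of $\mathbf K$ with $f(0)\ne0$. For $k>1$ and $z\in\Omega_k$,
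\[
|f(z)-f(0)|^2\le\|f\|^2\Big(\prod_j\big(1-(2j)^{-k}\big)^{-1}-1\Big),
\]
and the right side tends to $0$ as $k\to\infty$. So $\mathcal K$ is not empty. The sets $\Omega_k$ decrease with $k$, and $\Omega_{k_0}=\bigcup_{k>k_0}\Omega_k$ for every $k_0$. Hence $\mathcal K$ is a closed half-line $[k_0,\infty)$. For $k>k_0$, the points considered in Theorem \ref{tm:control}$(3)$ all lie in $\Omega_{k_0}$.
\end{pf}

\end{document}
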